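# Root-$n$ Recovery up to Scale in Gaussian Regression with Dense Signal-Dependent Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear regression with a standard Gaussian $n\times p$ measurement matrix and independent Gaussian noise, when a fraction $\kappa_o<1$ of the measurements carries additive outliers. The outlier positions are independent of the matrix and the noise, but their values may be arbitrary functions of the entire noiseless signal. Such outliers defeat every estimator at 50% contamination. We show that all they can hide is a scalar factor. If one entry of the parameter vector is known and carries a fixed share of its energy, a nearly linear-time estimator has relative error of order $\sqrt{p/n}$ for every $\kappa_o<1$. With no known entry, there is a sequence of breakdown points $\kappa_1=1/2$, $\kappa_2\approx0.534,\ldots$, with $1-\kappa_k\sim2/k$. Below $\kappa_k$, a spectral method recovers the direction, up to sign, from $O(p+p^{k/2})$ measurements. Above $\kappa_k$, low-degree polynomial tests need nearly $p^{(k+1)/2}$ measurements to detect the signal in the worst case. The error constants depend on $k$, $\kappa_o$ and the noise-to-signal ratio. The breakdown points do not depend on the noise.**

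***Index Terms*—Breakdown point, dense outliers, Hermite polynomials, low-degree tests, signal-dependent interference.**

## I. Introduction

How many outliers a regression method can tolerate depends on what the source of the outliers knows. Consider the measurements

$$y_i=\mathbf d_i^{\mathrm T}\boldsymbol\omega_0+o_i+e_i,\qquad i=1,\ldots,n,\tag{1}$$

where the rows $\mathbf d_i\in\mathbb R^p$ of the known matrix $\mathbf D$ are i.i.d. standard Gaussian, the $e_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, and at most $\kappa_on$ of the $o_i$ are nonzero. Tsakonas, Jaldén, Sidiropoulos and Ottersten [1] proved that the Huber estimate converges at a $\sqrt n$-rate for every $\kappa_o<1$, provided the outliers are independent of the matrix and the noise. Later work treated growing dimension [2], [3]. In particular, the Huber error is $O(\sqrt{p/n}/(1-\kappa_o))$ at unit noise level, once this quantity is small [3].

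For contrast, [1] also simulates the malicious outliers $o_i=a\,\mathbf d_i^{\mathrm T}\boldsymbol\omega_0$ at fixed positions, and finds that the error jumps at 50% contamination. These outliers use very little knowledge of the matrix. They are functions of the signal $\mathbf D\boldsymbol\omega_0$, which a jammer can overhear without knowing $\mathbf D$. This raises our question: *what can be recovered beyond 50% when the outliers know the signal but not the matrix?*

Results for stronger adversaries do not give a $\sqrt n$-rate. When a small constant fraction of the responses is redrawn as an arbitrary function of the regressors, the minimax error decays only as $1/\sqrt{\log n}$ [4]. For a majority of arbitrary outliers, the methods of [5], [6] use $p^{O((1-\kappa_o)^{-4})}$ samples and return a list of candidates, with an error guarantee that does not vanish when $\sigma>0$. The statistical query lower bound of [7], in which regressors may also be corrupted, has an exponent of order $(1-\kappa_o)^{-1/2}$.

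Closer to our setting are single-index models, where the samples are i.i.d. and $y_i$ depends on $\mathbf d_i$ through one projection. Regression can then often find the direction of $\boldsymbol\omega_0$ [8]. Damian *et al.* [9], [10] showed that, for a fixed such model, the sample size needed by low-degree methods is governed by its *generative exponent*. This is the first order at which a conditional Hermite moment of $\mathbf d_i$ given $y_i$ is nonzero.

This paper determines how large the outliers can make that exponent at each contamination level. It also gives $\sqrt n$-rates that are uniform over all signal-dependent outlier rules, including rules that have memory or change with $n$.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $Z$ is a standard Gaussian variable with density $\phi$, and $h_0,h_1,\ldots$ are its orthonormal Hermite polynomials. The symmetric Hermite tensors $\mathbf H_j$ are defined by

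$$e^{\mathbf t^{\mathrm T}\mathbf x-\|\mathbf t\|^2/2}=\sum_{j\ge0}\langle\mathbf H_j(\mathbf x),\mathbf t^{\otimes j}\rangle/\sqrt{j!},$$

and $\boldsymbol\Phi_j(\mathbf x)$ is $\mathbf H_j(\mathbf x)$ arranged as a $p\times p^{j-1}$ matrix. The imaginary unit is $\mathrm i$.

## II. Main Contribution and Context

Let $\boldsymbol\omega_0\ne\mathbf 0$ and $\mathbf u\triangleq\boldsymbol\omega_0/\|\boldsymbol\omega_0\|$. We call the outliers *signal-dependent of level $\kappa_o$* if

$$\mathbf o=\Psi(\mathbf D\boldsymbol\omega_0,\xi),\qquad o_i=0\ \text{ for } i\notin\mathcal O(\xi),\qquad|\mathcal O(\xi)|\le\kappa_on,\tag{2}$$

where $\mathbf D$, $\mathbf e$ and the auxiliary randomness $\xi$ are mutually independent. The measurable maps $\Psi$ and $\mathcal O$ are arbitrary, unknown to the estimator, and may depend on $\boldsymbol\omega_0$. Both types of outliers in [1] satisfy (2).

For $\kappa_o\ge1/2$ the scale and sign of $\boldsymbol\omega_0$ are lost. Indeed, if half of the measurements follow $\boldsymbol\omega_0$ and the other half follow $b\,\boldsymbol\omega_0$, with $b\neq0$, then either vector could be the true one. The Huber criterion can lose the direction too: for $b=-1$ its expectation is even and convex, so it is minimized at the origin.

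Let $\mathcal P_k$ be the space of real polynomials $q$ of degree at most $k$ with $\mathbb Eq(Z)=0$. For a finite family $\{q_l\}\subset\mathcal P_k$ with at least two distinct members, write $\overline q\triangleq\max_lq_l$ and $\underline q\triangleq\max_l(-q_l)$. The *$k$th breakdown point* is

$$\kappa_k\triangleq\frac{A_k}{1+A_k},\qquad A_k\triangleq\sup_{\{q_l\}}\frac{\mathbb E\,\overline q(Z)}{\mathbb E\,\underline q(Z)}.\tag{3}$$

Subtracting one member from the whole family changes neither expectation. We may therefore assume that the family contains $0$, so that $\overline q,\underline q\ge0$. The sequence $\kappa_k$ is nondecreasing. By Theorem 4 below, $\kappa_o<\kappa_k$ always holds for $k=2\lfloor1/(1-\kappa_o)\rfloor$.

Our estimators use the responses only through their order. Let $\mathcal T_t$ index the $t$ smallest responses, with ties broken by index.

Suppose first that the entry $\omega_{0,1}$ is a known *pilot*. Choose $j\in\{1,\ldots,k\}$ and $t\in\{1,\ldots,n\}$ to maximize $|\sum_{i\in\mathcal T_t}h_j(d_{i1})|$. Set $\hat\omega_1=\omega_{0,1}$ and

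$$\hat\omega_r\triangleq\omega_{0,1}\,\frac{\sum_{i\in\mathcal T_t}h_{j-1}(d_{i1})\,d_{ir}}{\sqrt j\,\sum_{i\in\mathcal T_t}h_j(d_{i1})},\qquad r=2,\ldots,p.\tag{4}$$

This takes $O(n(p+k+\log n))$ operations.

*Theorem 1:* Assume (1) and (2), with $\kappa_o<\kappa_k$, $\sigma\le\tau\|\boldsymbol\omega_0\|$ and $|\omega_{0,1}|\ge\theta\|\boldsymbol\omega_0\|$ for some $\theta>0$. For every $0<v<1$,

$$\Pr\left(\frac{\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|}{\|\boldsymbol\omega_0\|}\le\frac{K_0}{\theta^k}\sqrt{\frac p{vn}}\right)\ge1-v,\qquad\forall n\ge n_0.\tag{5}$$

Here $K_0$ depends only on $(k,\kappa_o,\tau)$, and $n_0$ only on $(k,\kappa_o,\tau,\theta,v)$.

Without a pilot, let $\hat{\mathbf u}$ be a unit eigenvector for the largest eigenvalue of

$$\mathbf M\triangleq\frac1{n^3}\sum_{j=1}^k\sum_{t=1}^n\ \sum_{a,b\in\mathcal T_t,\ a\ne b}\boldsymbol\Phi_j(\mathbf d_a)\boldsymbol\Phi_j(\mathbf d_b)^{\mathrm T}.\tag{6}$$

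For fixed $k$, running sums give this $p\times p$ matrix in $O(np^{k+1})$ operations after sorting.

*Theorem 2:* Assume (1) and (2), with $\kappa_o<\kappa_k$ and $\sigma\le\tau\|\boldsymbol\omega_0\|$. For every $0<v<1$,

$$\Pr\left(\min_\pm\|\hat{\mathbf u}\pm\mathbf u\|\le\frac{K_0}v\Big[\sqrt{\frac pn}+\frac{p^{k/2}}n\Big]\right)\ge1-v,\qquad\forall n\ge n_0.\tag{7}$$

Here $K_0$ depends only on $(k,\kappa_o,\tau)$, and $n_0$ only on $(k,\kappa_o,\tau,v)$.

At level $\kappa_k$, the outliers can erase every moment on which these estimators rely.

*Theorem 3:* For every $k\ge1$ there is a memoryless rule that selects each index independently with probability $\kappa_k$, and draws its outlier from a law determined by $\mathbf d_i^{\mathrm T}\boldsymbol\omega_0$ and $\|\boldsymbol\omega_0\|$, such that the following hold for every $\sigma\ge0$.

(i) $\mathbb E\{q(\mathbf d_i)\mid y_i\}=\mathbb Eq(\mathbf d_i)$ for every polynomial $q$ of degree at most $k$.

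(ii) Let $P_1$ be the law of $(\mathbf D,\mathbf y)$ when $\|\boldsymbol\omega_0\|$ is fixed and $\mathbf u$ is uniform on the sphere. Under $P_0$, let $\mathbf D$ and $\mathbf y$ be independent with the same marginals. Let $f\in L^2(P_0)$ be a polynomial of degree at most $m\le n$ in $\mathbf D$, whose coefficients are arbitrary functions of $\mathbf y$. If $\eta\triangleq nm^{(k-1)/2}p^{-(k+1)/2}\le8^{-(k+1)}$, then

$$(\mathbb E_1f-\mathbb E_0f)^2\le2\cdot4^{k+1}\,\eta\,\mathrm{Var}_0(f).\tag{8}$$

For any $\kappa_o>\kappa_k$, this rule meets the budget in (2) except with probability $e^{-2n(\kappa_o-\kappa_k)^2}$, by Hoeffding's inequality. Part (ii) concerns low-degree tests. It is a standard form of evidence for computational hardness [11], and is not a lower bound against all algorithms.

*Theorem 4:* We have $A_1=1$ and

$$A_2=\max_{0<t<1}\frac{e^{-t/2}}{1-t+te^{-1/(2t)}}\approx1.1457.\tag{9}$$

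For an absolute constant $C$ and all $k\ge2$,

$$\lfloor k/2\rfloor\le A_k\le k/2+C\sqrt k\log k.\tag{10}$$

Hence $\kappa_1=1/2$, $\kappa_2\approx0.534$, and $1-\kappa_k\sim2/k$.

The 50% threshold is thus the first of infinitely many. Let $k^*$ be the least $k$ with $\kappa_k>\kappa_o$. Without a pilot, $O(p+p^{k^*/2})$ measurements give the direction to any fixed accuracy. If $\kappa_o>1/2$ is not itself a breakdown point, Theorem 3 with $k=k^*-1$ matches this count, up to logarithms, for tests of polylogarithmic degree. In this sense the linear regime ends at about 53.4%, and as $\kappa_o\to1$ the required sample size is

$$n=p^{(1+o(1))/(1-\kappa_o)}.$$

The factor $1/(1-\kappa_o)$, which multiplies the error in [1], has moved into the exponent. One pilot with a fixed share of the energy brings the exponent back to one.

*Relation with earlier estimators:* The matrix (6) is a Hermite kernel U-statistic of the type introduced in [10], with a rank kernel as in cumulative slicing [12]. The estimator (4) is a tensor power step from side information, an idea used in [9], [13]. Given Theorem 3(i), the calculation behind (8) is essentially that of [9]. Our contributions are the uniform analysis under (2), the exact thresholds (3), and their evaluation.

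## III. Proof of Theorems 1 and 2

The proof has two parts. We first show that the outliers cannot cancel all Hermite moments of order at most $k$ along $\mathbf u$. We then bound the fluctuations caused by the remaining directions, which the outliers do not see. In this section $c$ and $C$ depend only on $(k,\kappa_o,\tau)$.

Let $z_i\triangleq\mathbf d_i^{\mathrm T}\mathbf u$, and let $\mathcal G$ be the $\sigma$-field generated by $(\mathbf z,\xi,\mathbf e)$. Given $\mathcal G$, the sets $\mathcal T_t$ are fixed and the vectors $\mathbf d_i-z_i\mathbf u$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I-\mathbf u\mathbf u^{\mathrm T})$. The generating function of the $\mathbf H_j$ gives

$$\mathbb E\{\mathbf H_j(\mathbf d_i)\mid\mathcal G\}=h_j(z_i)\,\mathbf u^{\otimes j}.\tag{11}$$

Put $\mu_{j,t}\triangleq n^{-1}\sum_{i\in\mathcal T_t}h_j(z_i)$.

*Lemma 1:* There is $c>0$ such that the events

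$$\mathcal E_a:\ \max_{1\le j\le k}\frac1n\sum_{i=1}^nh_j(z_i)^2\le2,\qquad\mathcal E_b:\ \max_{1\le j\le k,\ t\le n}|\mu_{j,t}|\ge c$$

hold jointly with probability at least $1-C/n$.

*Proof:* Chebyshev's inequality handles $\mathcal E_a$. Ranks do not change under positive scaling, so assume $\|\boldsymbol\omega_0\|=1$ and $\sigma\le\tau$. Write $x_i\triangleq z_i+o_i$.

Since $\kappa_o<\kappa_k$, some family $q_0=0,q_1,\ldots,q_L$ in $\mathcal P_k$ satisfies

$$5\delta\triangleq(1-\kappa_o)\,\mathbb E\overline q(Z)-\kappa_o\,\mathbb E\underline q(Z)>0.$$

Split the line into finitely many intervals, on each of which one $q_l$ is largest. Approximate the indicator of the region assigned to $q_l$ from below by a continuous, compactly supported $\chi_l\ge0$. For close enough approximations, $Q(x,z)\triangleq\sum_l\chi_l(x)q_l(z)$ satisfies

$$Q(z,z)\ge0,\qquad\mathbb EQ(Z,Z)\ge\mathbb E\overline q(Z)-\delta,\qquad Q(x,z)\ge-\underline q(z)\quad\forall x.$$

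Whatever values the outliers take,

$$\frac1n\sum_iQ(x_i,z_i)\ge\frac1n\sum_{i\notin\mathcal O}Q(z_i,z_i)-\frac1n\sum_{i\in\mathcal O}\underline q(z_i).\tag{12}$$

Given $\mathcal O$, the right side has mean at least $4\delta$ and variance at most $C/n$. It is therefore at least $3\delta$ with probability $1-C/n$.

Next we account for the noise. Expand $Q(x,z)=\sum_{j=1}^kg_j(x)h_j(z)$. Each $g_j$ is continuous with compact support. It is thus uniformly within $\delta/(2k)$ of a real function $\tilde g_j$ whose Fourier transform is smooth and compactly supported. On $\mathcal E_a$, replacing $g_j$ by $\tilde g_j$ changes the left side of (12) by at most $\delta$.

Define $f_j$ by multiplying the transform of $\tilde g_j$ at frequency $\nu$ by $e^{\sigma^2\nu^2/2}$. Then $\mathbb Ef_j(x+e_i)=\tilde g_j(x)$. For $\sigma\le\tau$ these transforms have a common compact support, and their derivatives of each order are uniformly bounded. Hence $\sup|f_j|\le\int|f_j'|\le B$ for some $B=B(k,\kappa_o,\tau)$.

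The noise is independent of $(\mathbf z,\mathbf x)$. Given $(\mathbf z,\mathbf x)$ in the events above, the sum

$$\frac1n\sum_{j=1}^k\sum_{i=1}^nf_j(y_i)h_j(z_i)\tag{13}$$

has mean at least $2\delta$ and variance at most $2k^2B^2/n$. So it is at least $\delta$ with probability $1-C/n$.

Finally, $f_j(y)=-\int\mathbb I(y\le s)f_j'(s)\,ds$, and every nonempty set $\{i:y_i\le s\}$ is one of the $\mathcal T_t$. Thus (13) is at most $kB\max_{j,t}|\mu_{j,t}|$, and we may take $c=\delta/(kB)$. ∎

### A. With a Pilot

Let $\boldsymbol\psi_j(\mathbf x)$ be the column of $\boldsymbol\Phi_j(\mathbf x)$ indexed by $(1,\ldots,1)$. Its first entry is $h_j(x_1)$, and its other entries are $x_rh_{j-1}(x_1)/\sqrt j$. In particular $\mathbb E\|\boldsymbol\psi_j(\mathbf d_i)\|^2\le p$. By (11),

$$\mathbf b_{j,t}\triangleq\frac1n\sum_{i\in\mathcal T_t}\boldsymbol\psi_j(\mathbf d_i)=\mu_{j,t}\,u_1^{j-1}\mathbf u+\boldsymbol\varepsilon_{j,t},$$

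where $\boldsymbol\varepsilon_{j,t}$ is a martingale in $t$, given $\mathcal G$. Doob's inequality yields

$$\mathbb E\max_{j,t}\|\boldsymbol\varepsilon_{j,t}\|^2\le\frac{4kp}n,\qquad\mathbb E\max_{j,t}(\boldsymbol\varepsilon_{j,t})_1^2\le\frac{4k}n.$$

Apply Markov's inequality and Lemma 1. For $n\ge n_0$, with probability at least $1-v$, the event $\mathcal E_b$ holds, every $\|\boldsymbol\varepsilon_{j,t}\|^2$ is at most $8kp/(vn)$, and every $|(\boldsymbol\varepsilon_{j,t})_1|$ is at most $c\theta^k/2$.

The vector $\mathbf b$ selected in (4) then has $|b_1|\ge c\theta^k/2$. Since $\hat{\boldsymbol\omega}=\omega_{0,1}\mathbf b/b_1$,

$$\frac{\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|}{\|\boldsymbol\omega_0\|}=\frac{\|u_1\boldsymbol\varepsilon-\varepsilon_1\mathbf u\|}{|b_1|}\le\frac{4\|\boldsymbol\varepsilon\|}{c\theta^k}.$$

This proves Theorem 1. ∎

### B. Without a Pilot

We may assume $n\ge\max(p,p^{k/2})$, since (7) is otherwise trivial. Put $r_n\triangleq\sqrt{p/n}+p^{k/2}/n$. Fix $j$ and $t$, and write $\mathcal T=\mathcal T_t$ and $\mathbf w=\mathbf u^{\otimes(j-1)}$. By (11),

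$$\boldsymbol\Phi_j(\mathbf d_a)=h_j(z_a)\,\mathbf u\mathbf w^{\mathrm T}+\tilde{\boldsymbol\Phi}_a,$$

where the $\tilde{\boldsymbol\Phi}_a$ are independent and centered given $\mathcal G$. The innermost sum of (6), divided by $n^2$, equals

$$\Big(\mu_{j,t}^2-\frac1{n^2}\sum_{a\in\mathcal T}h_j(z_a)^2\Big)\mathbf u\mathbf u^{\mathrm T}+\boldsymbol\ell\mathbf u^{\mathrm T}+\mathbf u\boldsymbol\ell^{\mathrm T}+\mathbf W,\tag{14}$$

where, with all indices in $\mathcal T$,

$$\boldsymbol\ell\triangleq\frac1n\sum_a\Big(\frac1n\sum_{b\ne a}h_j(z_b)\Big)\tilde{\boldsymbol\Phi}_a\mathbf w,\qquad\mathbf W\triangleq\frac1{n^2}\sum_{a\ne b}\tilde{\boldsymbol\Phi}_a\tilde{\boldsymbol\Phi}_b^{\mathrm T}.$$

The term subtracted from $\mu_{j,t}^2$ has mean at most $1/n$. The squared inner average in $\boldsymbol\ell$ is at most $n^{-1}\sum_{b\le n,\,b\ne a}h_j(z_b)^2$, which is independent of $\mathbf d_a$ and has mean at most one. Also $\mathbb E\|\tilde{\boldsymbol\Phi}_a\mathbf w\|^2\le p$, by rotating the bound for $\boldsymbol\psi_j$. Conditional orthogonality now gives $\mathbb E\|\boldsymbol\ell\|^2\le p/n$.

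To bound $\mathbf W$, we first remove its dependence on the outliers. For a uniformly random subset $\mathcal S$ of $\{1,\ldots,n\}$,

$$\mathbf W=\frac4{n^2}\,\mathbb E_{\mathcal S}\Big(\sum_{a\in\mathcal T\cap\mathcal S}\tilde{\boldsymbol\Phi}_a\Big)\Big(\sum_{b\in\mathcal T\setminus\mathcal S}\tilde{\boldsymbol\Phi}_b\Big)^{\mathrm T}.$$

By Jensen's inequality, adding independent centered terms to either factor cannot decrease the expected norm. Conditionally on $\mathcal G$ and $\mathcal S$, we may therefore replace $\mathcal T$ by $\{1,\ldots,n\}$. The result no longer involves $\mathbf y$, and we may extend each factor to $n$ i.i.d. terms.

Let $\mathbf X,\mathbf X'$ be independent copies of $\sum_{a\le n}\boldsymbol\Phi_j(\mathbf d_a)$. The two factors are now $\mathbf X-\mathbb E\{\mathbf X\mid\mathbf z\}$ and its independent copy. Their product expands into four terms, each of which is, up to sign, a conditional expectation of $\mathbf X\mathbf X'^{\mathrm T}$. Hence

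$$\mathbb E\|\mathbf W\|\le16n^{-2}\,\mathbb E\|\mathbf X\mathbf X'^{\mathrm T}\|.\tag{15}$$

Write $\mathbf d_a=j^{-1/2}\sum_{l=1}^j\mathbf g_a^l$, with independent standard Gaussian vectors $\mathbf g_a^l$. Comparing generating functions gives

$$\mathbb E\{\mathbf g_a^1\otimes\cdots\otimes\mathbf g_a^j\mid\mathbf d_a\}=\sqrt{j!/j^j}\ \mathbf H_j(\mathbf d_a).$$

So Jensen's inequality gives $\mathbb E\|\mathbf X\mathbf X'^{\mathrm T}\|\le C\,\mathbb E\|\mathbf G^{\mathrm T}\boldsymbol\Gamma\mathbf G'\|$. Here $\mathbf G,\mathbf G'$ are standard Gaussian $n\times p$ matrices, $\Gamma_{ab}=\prod_{l=2}^j\langle\mathbf g_a^l,\mathbf g_b'^{\,l}\rangle$, and the three matrices are independent.

For fixed $\mathbf A,\mathbf B$ one has $\mathbb E\|\mathbf A\mathbf G\mathbf B\|\le\|\mathbf A\|_F\|\mathbf B\|+\|\mathbf A\|\|\mathbf B\|_F$ [14, Prop. 10.1]. Applying this twice, and using $\mathbb E\|\boldsymbol\Gamma\|_F^2=n^2p^{j-1}$, we obtain

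$$\mathbb E\|\mathbf G^{\mathrm T}\boldsymbol\Gamma\mathbf G'\|\le2np^{j/2}+p\,\mathbb E\|\boldsymbol\Gamma\|.\tag{16}$$

For $j=1$ we have $\|\boldsymbol\Gamma\|=n$. For $j=2$ we have $\mathbb E\|\boldsymbol\Gamma\|\le(\sqrt n+\sqrt p)^2\le4n$.

For $j\ge3$, expand $\mathbb E\,\mathrm{Tr}(\boldsymbol\Gamma\boldsymbol\Gamma^{\mathrm T})^3$ over three row indices and three column indices. Each term is the $(j-1)$th power of

$$\mathbb E\prod_{s=1}^3\langle\mathbf g_{a_s},\mathbf g'_{b_s}\rangle\langle\mathbf g_{a_{s+1}},\mathbf g'_{b_s}\rangle,\qquad a_4=a_1.$$

This expectation equals $p$ when six distinct vectors occur, and $p(p+2)$ when five occur. In the remaining $O(n^4)$ cases, Hölder's inequality bounds it by $\mathbb E\langle\mathbf g,\mathbf g'\rangle^6\le225p^3$. Since $n\ge p^{3/2}$,

$$\mathbb E\|\boldsymbol\Gamma\|^6\le C\big(n^6p^{j-1}+n^5p^{2j-2}+n^4p^{3j-3}\big)\le3Cn^6p^{3j-6}.$$

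In every case, (15) and (16) give $\mathbb E\|\mathbf W\|\le Cr_n$. Summing (14) over $j$ and averaging over $t$,

$$\mathbb E\|\mathbf M-\Lambda\mathbf u\mathbf u^{\mathrm T}\|\le Cr_n,\qquad\Lambda\triangleq\frac1n\sum_{j,t}\mu_{j,t}^2.\tag{17}$$

On $\mathcal E_a$ we have $|\mu_{j,t}-\mu_{j,t'}|^2\le2|t-t'|/n$, with $\mu_{j,0}=0$. On $\mathcal E_a\cap\mathcal E_b$, some $j$ therefore has $|\mu_{j,t}|\ge c/2$ for at least $c^2n/8$ values of $t$. Thus $\Lambda\ge c^4/32$.

The Davis–Kahan inequality [15] gives $\min_\pm\|\hat{\mathbf u}\pm\mathbf u\|\le2^{3/2}\|\mathbf M-\Lambda\mathbf u\mathbf u^{\mathrm T}\|/\Lambda$. Markov's inequality applied to (17), together with Lemma 1, proves Theorem 2. ∎

## IV. Proof of Theorem 3

We construct the outliers by a separation argument in the style of [16]. Duality is also used for moment matching in [7]; here the regressors must in addition remain exactly Gaussian. We use $1\le A_k<\infty$, which is proved independently in Section V.

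Partition the line into intervals $\mathcal C_1,\ldots,\mathcal C_L$, and pick $x_l\in\mathcal C_l$. Let $\chi_1,\ldots,\chi_L$ range over nonnegative measurable functions that sum to one. The arrays $(\mathbb E\chi_l(Z)h_j(Z))_{l\le L,\,1\le j\le k}$ form a convex set, which is compact by weak compactness in $L^2$. Identify linear functionals on such arrays with tuples $(q_l)\in\mathcal P_k^L$. The support function of the set is then $\mathbb E\max_lq_l(Z)$.

Applying (3) to the family $\{-q_l\}$ gives

$$-\frac1{A_k}\sum_l\mathbb E\{q_l(Z)\mathbb I(Z\in\mathcal C_l)\}\le\frac1{A_k}\mathbb E\max_l(-q_l(Z))\le\mathbb E\max_lq_l(Z).$$

(If the $q_l$ all coincide, every term is zero.) By separation, there are functions $\chi_l$ such that

$$A_k\,\mathbb E\chi_l(Z)h_j(Z)+\mathbb E\{h_j(Z)\mathbb I(Z\in\mathcal C_l)\}=0,\qquad l\le L,\ 1\le j\le k.\tag{18}$$

Let $X'=x_l$ with probability $\chi_l(Z)$. Now refine the partitions so that the representative of the interval containing $z$ tends to $z$, for every $z$. Pass to a weak subsequential limit of the laws of $(Z,X')$ on $\mathbb R\times[-\infty,\infty]$. The law of $Z$ is fixed, which gives uniform integrability. Hence (18) yields

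$$\kappa_k\,\mathbb E\{g(X')h_j(Z)\}+(1-\kappa_k)\,\mathbb E\{g(Z)h_j(Z)\}=0\tag{19}$$

for every continuous $g$ on $[-\infty,\infty]$, and therefore for every bounded measurable $g$. Replacing infinite values of $X'$ by zero preserves (19).

At each selected index, draw $X'$ from its conditional law given $Z=z_i$, and put $o_i=\|\boldsymbol\omega_0\|(X'-z_i)$. By (19) and the independence of $e_i$, the functions

$$\zeta_j(y)\triangleq\mathbb E\{h_j(z_i)\mid y_i=y\}$$

vanish for $1\le j\le k$. Together with (11), this proves (i).

For (ii), expand

$$f=\sum_{\mathbf j}\Big\langle\mathbf F_{\mathbf j}(\mathbf y),\bigotimes_{i=1}^n\mathbf H_{j_i}(\mathbf d_i)\Big\rangle$$

over $|\mathbf j|\triangleq\sum_ij_i\le m$, with each $\mathbf F_{\mathbf j}$ symmetric within its $n$ blocks. Orthogonality gives $\sum_{\mathbf j\ne\mathbf 0}\mathbb E\|\mathbf F_{\mathbf j}\|_F^2\le\mathrm{Var}_0(f)$. The law of $\mathbf y$ does not depend on $\mathbf u$, so

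$$\mathbb E_1f-\mathbb E_0f=\sum_{\mathbf j\ne\mathbf 0}\mathbb E\Big\{\big\langle\mathbf F_{\mathbf j}(\mathbf y),\mathbb E\mathbf u^{\otimes|\mathbf j|}\big\rangle\prod_i\zeta_{j_i}(y_i)\Big\}.$$

We have $\mathbb E\zeta_j^2\le1$ and $\|\mathbb E\mathbf u^{\otimes t}\|_F^2=\mathbb Eu_1^t\le(t/p)^{t/2}$. The Cauchy–Schwarz inequality gives

$$(\mathbb E_1f-\mathbb E_0f)^2\le\mathrm{Var}_0(f)\sum_{t=k+1}^m(t/p)^{t/2}N_t,$$

where $N_t$ is the coefficient of $x^t$ in $(1+x^{k+1}/(1-x))^n$. Evaluating this series at $x=\frac12(t/n)^{1/(k+1)}\le\frac12$ shows that

$$N_t\le x^{-t}e^{t/2}\le\big(4(n/t)^{1/(k+1)}\big)^t.$$

The $t$th summand is thus at most $(4\eta^{1/(k+1)})^t$. Since $4\eta^{1/(k+1)}\le1/2$, summing the geometric series gives (8). ∎

## V. Proof of Theorem 4

### A. The First Two Breakdown Points

The symmetry $Z\mapsto-Z$ gives $A_1=1$. For $q(z)=a(z^2-1)+bz\in\mathcal P_2$ we have

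$$\int_x^\infty q\phi=(ax+b)\phi(x),\qquad z^2q(-1/z)=-q(z).\tag{20}$$

Given a finite family, let $r_1<r_2<\cdots$ be the points where its largest member changes. The new member minus the old one lies in $\mathcal P_2$, vanishes at $r_i$, and is positive just to the right of $r_i$. It therefore equals

$$\Delta_i(z)=c_i(z-r_i)(r_iz+1),\qquad c_i>0.$$

The members that are largest near $+\infty$ and near $-\infty$ have the same coefficient of $z^2$. So $\sum_i\Delta_i(z)=c_\infty z$, with $c_\infty=\sum_ic_i(1-r_i^2)$.

By (20), $\underline q(z)=z^2\overline q(-1/z)$. The polynomial that represents $\underline q$ thus changes by $-\Delta_i$ at $-1/r_i$ when $r_i\ne0$, and by $c_\infty z$ at zero. Integrating these changes with (20),

$$\mathbb E\overline q(Z)=\sum_ic_i\phi(r_i),\qquad\mathbb E\underline q(Z)=\sum_ic_i\big[r_i^2\phi(1/r_i)+(1-r_i^2)\phi(0)\big],$$

where $r^2\phi(1/r)$ is read as zero at $r=0$. Each bracket is at least $\phi(0)/2$. Hence $A_2\le\sup_{t\ge0}\varrho(t)$, where $\varrho$ is the ratio in (9) and $\varrho(0)=1$.

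For $0<r<1$, the family $\{0,\ r(z^2-1)\pm(1-r^2)z\}$ has change points $\pm r$ and attains $\varrho(r^2)$. For $t\ge1$, Taylor's formula shows that the denominator of $\varrho$ is at least $\frac12+\frac5{48t}$, so $\varrho(t)<1.1<\varrho(0.4)$. This proves (9).

### B. The Lower Bound in (10)

Let $m=\lfloor k/2\rfloor$, and let $K(x,z)=\sum_{j=0}^mh_j(x)h_j(z)$ be the Christoffel–Darboux kernel. The polynomials

$$q_x(z)=K(x,z)^2/K(x,x)-1$$

belong to $\mathcal P_k$ and are at least $-1$. Their supremum over rational $x$ is $K(z,z)-1$, which has mean $m$. By monotone convergence, finite subfamilies have $\mathbb E\overline q(Z)$ arbitrarily close to $m$, while $\mathbb E\underline q(Z)\le1$. Hence $A_k\ge m$.

### C. The Upper Bound in (10)

Since $A_k$ is nondecreasing, it suffices to treat large $k$. Here $C$ denotes absolute constants. We construct an increasing function $\Theta$ such that $\Theta(Z)\bmod2\pi$ confines $Z$ to about $k/2$ values, yet reveals almost nothing about its first $k$ moments.

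*Step 1: Growth of weighted polynomials.* This step is classical [17]. Put $R=\sqrt{2k}$, and let $s(z)=\sqrt{z^2-R^2}$ be the branch that is analytic off $[-R,R]$ and asymptotic to $z$. For $t>0$ write $S(x,t)\triangleq\mathrm{Im}\,s(x+\mathrm it)$.

The bounded harmonic function $S(x,t)-t$ is the Poisson integral of $\sqrt{(R^2-x^2)_+}$. Therefore

$$0\le S(x,t)-t\le R,\qquad\int(S(x,t)-t)\,dx=\pi k.\tag{21}$$

Also $S$ increases with $t$, because $2S^2=|z-R||z+R|+R^2-x^2+t^2$ at $z=x+\mathrm it$.

For $q\in\mathcal P_k$, let $F=q\phi$ and $F_*=\max_{[-R,R]}|F|$. The function

$$V(z)=\big((z+s)/R\big)^ke^{-zs/2}$$

has no zeros off $[-R,R]$, has modulus one on that segment, and satisfies $V'/V=-s$. The quotient $F/V$ is bounded at infinity, so $|F|\le F_*|V|$ by the maximum principle. Integrating $V'/V$ gives, for $t\ge0$,

$$|F(x\pm\mathrm it)|\le F_*\exp\Big(\int_0^tS(x,t')\,dt'-J(x)\Big),\tag{22}$$

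where $J(x)\triangleq\int_0^{|x|}\sqrt{(r^2-R^2)_+}\,dr$.

By (21) and (22), $|F|\le e^2F_*$ on the strip $|\mathrm{Im}\,z|\le1/R$. Cauchy's estimate then gives $|F'|\le e^2RF_*$ on the real line. Integrating $|F|$ around a point where it equals $F_*$, we get

$$F_*\le e^2R\,\mathbb E|q(Z)|.\tag{23}$$

*Step 2: The phase function.* Let $\beta=32\log k$ and $w(z)=4R^2/(4R^2+z^2)$. On the strip $|\mathrm{Im}\,z|<2$, define $\Theta(0)=0$ and

$$\Theta'(z)=\frac{s(z+2\mathrm i)-s(z-2\mathrm i)}{2\mathrm i}-2+\beta w(z).$$

On the real line, $\Theta'(x)=S(x,2)-2+\beta w(x)>0$. By (21), the total increase of $\Theta$ is $\pi k+2\pi\beta R$. Given $\Xi\triangleq\Theta(Z)\bmod2\pi$, the variable $Z$ therefore takes at most

$$N\triangleq\lceil k/2+\beta R\rceil\tag{24}$$

values. We claim that

$$\mathbb E\big|\mathbb E\{q(Z)\mid\Xi\}\big|\le Ck^{-3}\,\mathbb E|q(Z)|,\qquad\forall q\in\mathcal P_k.\tag{25}$$

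For $0\le t\le1$, partial fractions give $\mathrm{Re}\,w(x+\mathrm it)\ge w(x)/4$. The rest of $\Theta'(x+\mathrm it)$ has real part

$$\tfrac12\big[S(x,2+t)+S(x,2-t)\big]-2\ge(S(x,t)-2)_+,$$

by (21) and monotonicity. With $I(x)\triangleq\int_0^1S(x,t)\,dt$, it follows that

$$\mathrm{Im}\,\Theta(x+\mathrm i)\ge(I(x)-2)_++\beta w(x)/4.\tag{26}$$

Let $a_\nu=\mathbb E\{q(Z)e^{\mathrm i\nu\Theta(Z)}\}$. Then $a_0=0$ and $|a_{-\nu}|=|a_\nu|$. For $\nu\ge1$, shift the integral defining $a_\nu$ to the line $\mathrm{Im}\,z=1$. The shift is valid because, between the two lines, $F$ decays rapidly and $\mathrm{Im}\,\Theta\ge0$. From (22) and (26),

$$\sum_{\nu\ge1}|a_\nu|\le F_*\int\frac{e^{I(x)-J(x)}\,dx}{e^{\mathrm{Im}\,\Theta(x+\mathrm i)}-1}\le e^2F_*\int\frac{e^{-J(x)}\,dx}{e^{\beta w(x)/4}-1}.$$

For $|x|\le2R$, the last denominator is at least $k^4-1$. For $|x|>2R$, it is at least $x^{-2}$, and $J(x)\ge x^2/8$. The last integral is thus $O(k^{-7/2})$, and (23) gives $\sum_\nu|a_\nu|\le Ck^{-3}\mathbb E|q(Z)|$.

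The left side of (25) is the total variation of a signed measure on the circle whose Fourier coefficients are the $a_\nu$. It is at most $\sum_\nu|a_\nu|$, which proves the claim.

*Step 3: Conclusion.* Take a finite family containing zero. Each member satisfies $\mathbb E|q_l|=2\mathbb E(-q_l)_+\le2\mathbb E\underline q$.

By Auerbach's lemma, $\mathcal P_k$ has a basis of $k$ polynomials of unit $L^1$ norm in which every coefficient of any $q$ has modulus at most $\mathbb E|q|$. Apply (25) to this basis. The variable $U\triangleq\max_l|\mathbb E\{q_l(Z)\mid\Xi\}|$ then satisfies

$$\mathbb EU\le Ck^{-2}\,\mathbb E\underline q(Z).$$

Given $\Xi$, let $Z$ take the values $z_r$ with probabilities $\gamma_r$. For all $l$ and $r$,

$$\gamma_rq_l(z_r)=\mathbb E\{q_l(Z)\mid\Xi\}-\sum_{r'\ne r}\gamma_{r'}q_l(z_{r'})\le U+\sum_{r'\ne r}\gamma_{r'}\underline q(z_{r'}).$$

Maximize over $l$, sum over the at most $N$ values of $r$, and take expectations. This yields

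$$\mathbb E\overline q(Z)\le\big(N-1+CNk^{-2}\big)\,\mathbb E\underline q(Z).$$

In view of (24), this proves (10). ∎

## VI. Discussion and Concluding Remarks

For a Gaussian matrix and outliers of the form (2), the breakdown at 50% costs only one scalar. The direction remains estimable, up to sign, at a $\sqrt n$-rate for every fixed $\kappa_o<1$. A pilot then restores the whole vector, with the same order in $n$ and $p$ as outlier-free least squares.

The outlier positions entered the proofs of Theorems 1 and 2 only through (12). Both theorems therefore extend to positions chosen from the signal, as in clipping, if $\kappa_o<\kappa_k$ is replaced by the requirement that $k$ be large enough in terms of $\kappa_o$. To see this, put $\alpha=1-\kappa_o$ and split the line into $L>1+4/\alpha$ equiprobable intervals. Approximate their normalized indicators in $L^2$ by unit-norm polynomials $r_l$, and take $q_l=r_l^2-1$. Then $Q\ge-1$, and close approximations give $\Pr(Q(Z,Z)<4/\alpha)\le\alpha/4$. With probability $1-C/n$, at least $\alpha n/2$ clean indices contribute $4/\alpha$ or more each. The left side of (12) is then at least one, and the rest of the proof is unchanged. We do not claim the values (3) for that model.

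Several limitations remain. The bound (5) scales with $\|\boldsymbol\omega_0\|$ rather than $\sigma$, and we have not quantified how $K_0$ grows as $\kappa_o\to\kappa_k$ or $\tau\to\infty$. The converse covers low-degree tests only. Finally, both the conditioning step (11) and the values $\kappa_k$ rely on the Gaussian design, and their counterparts for other random matrices are open.
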